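\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}

\def\uno{\mathbbm 1}
\def\vol{\mathrm{vol}}
\def\bar{\overline}
\def\fro{\mathrm{F}}
\def\E{\mathbb{E}}
\def\disc{\mathrm{disc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The worst-case gap of the spectral relaxation for simultaneous community and anti-community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Communities and anti-communities can be sought together by maximizing the sum of the squared normalized modularities of at most $k$ disjoint node sets. The spectral relaxation of Fasino and Tudisco replaces that maximum by the sum of the $k$ largest squared eigenvalues of the modularity matrix. For the Newman--Girvan modularity normalized by cardinality, we prove that the worst ratio between the two quantities over simple graphs with $n$ nodes has order $n/\min\{\sqrt k,\log n\}$, for all $1\le k\le n$. Over regular graphs, with $n$ even and $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, it has order $\sqrt{nk/(\min\{k,\log n\}\log(ek))}$. We also show that the best squared Frobenius cosine attained by at most $k$ sets has order $\log(ek)/n$ in the worst simple graph.
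\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the question of how much the spectrum of a modularity matrix can tell about the communities and anti-communities of a network. The former are node sets containing many more edges than their degrees would suggest, and the latter contain many fewer. Sets of both kinds are called modules.

Fasino and Tudisco \cite{FT} proposed to look for the two kinds at once, by maximizing the sum of the squared normalized modularities of $k$ disjoint sets. Up to scaling, that sum is the squared cosine of an angle between the modularity matrix and a matrix space determined by the sets. Its continuous relaxation is solved by $k$ dominant eigenvectors. They prove that a small angle localizes the dominant eigenvalues and eigenvectors. In the opposite direction, they regard large eigenvalues as an indication that good modules exist, but do not quantify that indication.

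In this work we determine how far the opposite direction holds, for simple graphs with $n$ nodes and the Newman--Girvan modularity normalized by cardinality. We prove that the largest factor by which the relaxation can exceed the best value of at most $k$ sets has order
$$
   \frac{n}{\min\{\sqrt k,\log n\}} , \qquad 1\le k\le n .
$$
The gap remains polynomial on regular graphs, where all the normalizations considered in \cite{FT} coincide up to scaling. There its order is
$$
   \sqrt{\frac{nk}{\min\{k,\log n\}\,\log(ek)}} ,
   \qquad n \text{ even},\quad k\le n^{1-\varepsilon},
$$
with a constant depending on $\varepsilon>0$ in the upper bound. For larger $k$ our two bounds on regular graphs differ by a factor $O(\sqrt{\log n})$. Along the way we show that the best squared cosine is always at least of order $\log(ek)/n$, and that this is optimal. The upper bounds on the gap are proved first, and two families of examples then show that they are attained.

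\subsection{Notations and preliminaries}

All graphs are undirected and unweighted, have no loops, and have at least one edge. The vertex set is $V=\{1,\dots,n\}$, the adjacency matrix is $A=(a_{ij})$, and the degree vector is $d=A\uno$. For $C\subseteq V$ we write $\bar C$ for its complement, $\uno_C$ for its characteristic vector, and $\vol(C)=\uno_C^Td$.

The submatrix of $M=(m_{ij})$ with rows in $S$ and columns in $T$ is $M_{S,T}$, and $M_{i,T}$ is one of its rows. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_\fro$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. A subscript $\varepsilon$ allows the constants to depend on $\varepsilon$. Logarithms are natural unless a base is shown.

We use two classical results. The first is the dual form of Grothendieck's inequality, combined with the fact that the real Grothendieck constant is less than $2$, see \cite{AN,Krivine}. The second is from \cite{Hoeffding}.

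\begin{theorem}[Grothendieck--Krivine]\label{thm:GK}
Let $(a_i)$ and $(c_j)$ be finite families of vectors of norm at most $1$ in a Euclidean space. There are jointly distributed random signs $\zeta_i,\xi_j\in\{\pm1\}$ such that $\E\,\zeta_i\xi_j=\frac12a_i^Tc_j$ for all $i,j$.
\end{theorem}

\begin{theorem}[Hoeffding]\label{thm:H}
If $Y$ is a sum of independent random variables $Y_l$ with $|Y_l|\le c_l$, then
$\Pr(|Y-\E Y|>u)\le2\exp\big(-u^2/(2\sum_lc_l^2)\big)$ for $u>0$.
\end{theorem}

\section{Modules, discrepancy and the relaxation gap}

The Newman--Girvan modularity matrix \cite{NG} and the normalized modularity \cite{Bolla11} of a set $C$ are
\begin{equation}\label{eq:q}
   M=A-dd^T\!/\vol(V),\qquad q(C)=\uno_C^TM\uno_C/|C| .
\end{equation}
We put $q(\emptyset)=0$ and number the eigenvalues of $M$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. The combinatorial problem of \cite{FT} and its relaxation have the values
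$$
   \sigma_k=\max\sum_{a=1}^kq(C_a)^2,\qquad
   \Lambda_k=\sum_{i=1}^k\lambda_i^2 .
$$
The maximum is over pairwise disjoint sets. We allow them to be empty, so $k$ is an upper bound on the number of modules. Let $\mathcal H$ be the span of the matrices $\uno_{C_a}\uno_{C_a}^T$. The Frobenius angle used in \cite{FT}, which extends the one in \cite{FTloc}, satisfies $\cos(M,\mathcal H)^2=\sum_aq(C_a)^2/\|M\|_\fro^2$. Thus $\sigma_k/\|M\|_\fro^2$ is the best squared cosine, and $\Lambda_k/\|M\|_\fro^2$ is its relaxed value.

\begin{definition}
The relaxation gap $\Gamma(n,k)$ is the maximum of $\Lambda_k/\sigma_k$ over all graphs with $n$ nodes. The maximum over regular graphs is $\Gamma_{\rm reg}(n,k)$.
\end{definition}

The quantities $q$, $\sigma_k$ and $\Lambda_k$ make sense for any real symmetric matrix, which we display as an argument when needed. By Ky Fan's principle, $\Lambda_k$ is the maximum of $\|MX\|_\fro^2$ over $n\times k$ matrices $X$ with orthonormal columns. Hence $\sigma_k\le\Lambda_k\le\|M\|_\fro^2$. Both $\sqrt{\sigma_k}$ and $\sqrt{\Lambda_k}$ are nondecreasing in $k$ and obey the triangle inequality in $M$. We also set
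$$
   \alpha(W)=\max_{C\subseteq W}|q(C)|,\qquad \alpha=\alpha(V)=\sqrt{\sigma_1},
$$
so that $\sum_a\alpha(W_a)^2\le\sigma_k$ for any $k$ or fewer disjoint sets $W_a$.

Modules can be obtained from eigenvalues through Cheeger-type inequalities \cite{FTbounds,LOT}, which concern positive eigenvalues of the degree-normalized matrix that are sufficiently close to $1$. A constant factor approximation is known for the unsquared, volume-normalized objective \cite{LMS}. These results do not determine $\Gamma(n,k)$.

The closest earlier work is on discrepancy. Let $e(C)$ be the number of edges inside $C$ and let $\rho=e(V)/\binom n2$. Thomason's jumbledness parameter \cite{Thomason} is
$$
   \disc_1=\max_{C\ne\emptyset}\frac1{|C|}\Big|e(C)-\rho\binom{|C|}2\Big| ,
$$
and a direct computation gives $|\alpha-2\,\disc_1|\le1$ on regular graphs. The related parameter $\disc_2$ counts edges between two sets $S,T$ and normalizes by $\sqrt{|S||T|}$. Bollob\'as and Nikiforov \cite{BN} asked how singular values relate to these two parameters, and pointed out that the two can be far apart, for example on a star. They proved that the second singular value exceeds $\disc_2$ by at most a logarithmic factor, which is optimal. See \cite{BL,Lev} for related sharp bounds and \cite{Bolla14} for a multiway version. For our problem, the bound for two sets leads to $\Gamma(n,k)\lesssim kn\log^2n$. The star gives no large gap here, since its center is a strong anti-community.

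Lower bounds on discrepancy in terms of the number of edges go back to \cite{EGPS,ES}. In particular, Erd\H os and Spencer \cite{ES} found that the freedom in choosing a small set is worth the square root of a logarithm. The next section develops that phenomenon for several disjoint sets and arbitrary degrees.

\section{Matrix angles}

Here we bound the best cosine from below. We begin with two lemmas valid for any real symmetric matrix $M$, and then turn to graphs.

\subsection{Symmetric matrices}

The use of Grothendieck's inequality to pass from sets to vectors follows \cite{ACH,AN}.

\begin{lemma}\label{lem:basic}
Let $W\subseteq V$.
\begin{itemize}
\item[(i)] If $x,y\in\{0,\pm1\}^n$ vanish outside $W$ then $|x^TMy|\le4\alpha(W)|W|$.
\item[(ii)] If $\|a_i\|,\|c_j\|\le1$ then $|\sum_{i,j\in W}m_{ij}a_i^Tc_j|\le8\alpha(W)|W|$.
\item[(iii)] $\|M_{W,W}\|_\fro^2\le128\,\alpha(W)^2|W|$.
\end{itemize}
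\end{lemma}

\begin{proof}
With $Q(C)=\uno_C^TM\uno_C$ we have
$$
   2\,\uno_S^TM\uno_T=Q(S\cup T)+Q(S\cap T)-Q(S\setminus T)-Q(T\setminus S).
$$
Hence $|\uno_S^TM\uno_T|\le\alpha(W)|W|$ for $S,T\subseteq W$. Splitting $x$ and $y$ into positive and negative parts gives (i), and (ii) follows from Theorem \ref{thm:GK}.

In (ii), let the $a_i$ be the normalized rows of $M_{W,W}$, with zero rows left unchanged, and let the $c_j$ be the coordinate vectors. We find $i\in W$ with $\|M_{i,W}\|\le8\alpha(W)$. Removing $i$ from $W$ lowers $\|M_{W,W}\|_\fro^2$ by at most $128\,\alpha(W)^2$, so (iii) follows by induction.
\end{proof}

In particular $\Lambda_k\le128\,n\,\sigma_1$, so we may assume $n$ large in all later upper bounds on the gap. One can do better when there are many more rows than columns. To that end we group rows by sign patterns, in the spirit of the counting argument of \cite{KST}.

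\begin{lemma}\label{lem:patterns}
Let $S,T\subseteq V$ be disjoint, and let $s,L$ be positive integers with $|S|\le s$ and $|T|\ge2^Ls$. Suppose that $|m_{ij}|\le4$ and $\|M_{i,S}\|^2\ge f>0$ for all $i\in T$ and $j\in S$. Then there is $P\subseteq T$ with $|P|\le s$ and
$$
   \alpha(S\cup P)\ge\tfrac1{80}\min\{f,\sqrt{Lf}\}.
$$
\end{lemma}

\begin{proof}
Put $\phi=\min\{f,\sqrt{Lf}\}$. Give each $j\in S$ a sign $\eta_j$ and a label in $\{1,\dots,L\}$, all uniform and independent. For $i\in T$ let $Y_{il}$ be the sum of $\eta_jm_{ij}$ over the $j$ with label $l$. Then $v=\E Y_{il}^2\ge f/L$ and $\E Y_{il}^4\le3v^2+16v$. By H\"older's inequality,
$$
   \E|Y_{il}|\ge\frac{v^{3/2}}{(3v^2+16v)^{1/2}}\ge\tfrac15\min\{v,\sqrt v\}\ge\frac{\phi}{5L}.
$$
Fix an outcome with $\sum_{i\in T}\sum_l|Y_{il}|\ge|T|\phi/5$.

Group the $i\in T$ by the signs of $Y_{i1},\dots,Y_{iL}$, counting zero as positive. Cut the groups into pieces of size at most $s$, using at most $2^L+|T|/s\le2|T|/s$ pieces in all. Some piece $P$ has $\sum_{i\in P}\sum_l|Y_{il}|\ge s\phi/10$. As the sign pattern is constant on $P$, this sum equals $\uno_P^TMx$ for some $x\in\{0,\pm1\}^n$ supported on $S$. By Lemma \ref{lem:basic}(i) it is at most $8s\,\alpha(S\cup P)$.
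\end{proof}

\subsection{Modularity matrices}

The next lemma deals with graphs having no large matching, and with the unbounded entries of \eqref{eq:q} caused by nodes of high degree.

\begin{lemma}\label{lem:degrees}
Let $M$ be the modularity matrix of a graph, and let $Z=\{i:d_i^2>4\,\vol(V)\}$.
\begin{itemize}
\item[(i)] We have $\alpha\ge1/3$. Moreover, either $\|M\|_\fro^2\le64\,n^{2/3}\alpha^2$, or $\sigma_k\ge\frac19\min\{k,n^{1/3}\}$ for all $k$.
\item[(ii)] The entries of $M_{\bar Z,\bar Z}$ have modulus at most $4$, and
$$
   \|M\|_\fro^2-\|M_{\bar Z,\bar Z}\|_\fro^2\le6n\alpha+n^{2/3}\alpha^2 .
$$
\end{itemize}
\end{lemma}

\begin{proof}
Write $v=\vol(V)$, $\Delta=\max_id_i$ and $p_i=d_i^2/v$. Then $m_{ij}=a_{ij}-\sqrt{p_ip_j}$, and
$$
   p_i=-q(\{i\})\le\alpha,\qquad \sum_ip_i\le\Delta\le n,\qquad m_{ij}^2\le a_{ij}+p_ip_j .
$$

(i) If $ij$ is an edge and $p_i,p_j\le1/3$, then $q(\{i,j\})=1-\frac12(\sqrt{p_i}+\sqrt{p_j})^2\ge1/3$. Hence $\alpha(\{i,j\})\ge1/3$ for every edge. It follows that $\alpha\ge1/3$ and $\sigma_k\ge\frac19\min\{k,\nu\}$, where $\nu$ is the size of a largest matching.

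Suppose that $\nu\le n^{1/3}$. The $2\nu$ matched nodes meet all edges, so $v\le4\nu\Delta$ and $\alpha\ge\Delta^2/v\ge v/(16\nu^2)$. Therefore
$$
   \|M\|_\fro^2\le v+\Delta^2\le(1+\alpha)v\le4\alpha v\le64\,\nu^2\alpha^2\le64\,n^{2/3}\alpha^2 .
$$

(ii) The bound on the entries is clear. Assume $Z\ne\emptyset$ and let $\beta=\sum_{i\in Z}\sqrt{p_i}\ge2|Z|$. Then
$$
   \alpha\ge-q(Z)\ge(\beta^2-|Z|^2)/|Z|\ge\tfrac34\beta^2/|Z|\ge\beta .
$$
In particular $\vol(Z)=\beta\sqrt v\le n\alpha$. Let $p=\sum_{i\in Z}p_i$. Since $\sqrt{p_i}\le\min\{\sqrt\alpha,n/\sqrt v\}$, we have $p\le\alpha^{3/2}$ and $p\le n\alpha/\sqrt v$. Also $p\le n$, so $p^2\le n^{2/3}\alpha^2$. Finally, $\sum_{j\notin Z}p_j\le2\sqrt v$ because $d_j\le2\sqrt v$ outside $Z$. Thus the squared entries with an index in $Z$ sum to at most
$2\,\vol(Z)+4p\sqrt v+p^2\le6n\alpha+n^{2/3}\alpha^2$.
\end{proof}

\begin{theorem}\label{thm:cos}
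For every graph with $n$ nodes and every $1\le k\le n$,
$$
   \frac{\sigma_k}{\|M\|_\fro^2}\gtrsim\frac{\log(ek)}n .
$$
\end{theorem}

\begin{proof}
By monotonicity we may assume $k\le n^{1/3}$, and by Lemma \ref{lem:basic}(iii) that $k$ exceeds a large constant. The first alternative of Lemma \ref{lem:degrees}(i) implies the claim, so we also assume $\sigma_k\ge k/9$. Then $\alpha\le\sqrt{\sigma_k}\le3\sigma_k/\sqrt k$. By Lemma \ref{lem:degrees}(ii) it remains to prove
$$
   \sigma_k\gtrsim F\log k,\qquad F=\|M_{\bar Z,\bar Z}\|_\fro^2/n .
$$
This is clear if $F\le\sqrt k$. Otherwise put $r=\lfloor k^{1/8}\rfloor$, so that $F\ge r^4$.

Starting from $W=\bar Z$, repeatedly delete a node $i$ with $\|M_{i,W}\|^2<F/2$. Each deletion lowers $\|M_{W,W}\|_\fro^2$ by less than $F$. So the process stops at a nonempty set $W$ with $\|M_{i,W}\|^2\ge F/2$ for all $i\in W$. Its size $w$ is at least $F/32\ge r^4/32$.

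Give the nodes of $W$ independent uniform labels in $\{1,\dots,2r\}$, and let $S_a$ be the set with label $a$. For $i\in W$, the variable $\|M_{i,S_a}\|^2$ has mean at least $F/(4r)\ge r^3/4$, and its variance is at most $16$ times its mean. Call $i$ good if $\|M_{i,S_a}\|^2\ge F/(8r)$ for all $a\le r$. By Chebyshev's inequality, $i$ fails to be good with probability at most $256/r^2$. The inequalities of Markov and Chebyshev now show that, with probability $1-O(r^{-2})$, at most $w/8$ nodes are not good, at least $3w/8$ nodes have a label larger than $r$, and $|S_a|\le s=\lfloor w/r\rfloor$ for all $a\le r$. Fix such a labeling. The set $T$ of good nodes with label larger than $r$ has $|T|\ge w/4$.

Let $L=\lfloor\log_2(r/8)\rfloor$ and $f=F/(8r)\ge L$. For $a=1,\dots,\lfloor r/8\rfloor$ in turn, apply Lemma \ref{lem:patterns} to $S_a$ and $T\setminus(P_1\cup\dots\cup P_{a-1})$, and call the resulting piece $P_a$. This is possible because at least $w/8\ge2^Ls$ nodes of $T$ always remain. The sets $S_a\cup P_a$ are disjoint, so
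$$
   \sigma_k\ge\lfloor r/8\rfloor\,Lf/80^2\gtrsim F\log k . \qedhere
$$
\end{proof}

\section{Analysis of the relaxation}

Theorem \ref{thm:cos} gives $\Gamma(n,k)\lesssim n/\log(ek)$. To go further we exploit the fact that $\Lambda_k$ involves only $k$ eigenvectors.

For a symmetric matrix $M$, let the columns of $U$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. Let $u_i^T$ and $y_i^T$ be the rows of $U$ and $MU$. The matrix $B=MUU^T$ is symmetric, with entries $b_{ij}=y_i^Tu_j$. Moreover $\sum_i\|u_i\|^2=k$, and
\begin{equation}\label{eq:B}
   \Lambda_k=\sum_{i,j}m_{ij}b_{ij}=\sum_i\|y_i\|^2,\qquad
   \sum_jb_{ij}^2=\|y_i\|^2\le\|M_{i,V}\|^2 .
\end{equation}

\begin{lemma}\label{lem:rank}
If $\|y_i\|\le y$ for all $i\in W$, then
$$
   \Big|\sum_{i,j\in W}m_{ij}b_{ij}\Big|\le128\,\alpha\,y\sqrt{k|W|}.
$$
In particular, $\Lambda_k\le128\,\alpha\sqrt{nk}\,\max_i\|M_{i,V}\|$.
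\end{lemma}

\begin{proof}
Assume $W\ne\emptyset$ and put $\theta=\sqrt{k/|W|}$. Let $W_0=W$, let $W_s=\{j\in W:\|u_j\|>2^{s-1}\theta\}$ for $s\ge1$, and let $V_s=W_s\setminus W_{s+1}$. Then $|W_s|\le4^{1-s}|W|$, and $\|u_j\|\le2^s\theta$ on $V_s$. By the symmetry of $M$ and $B$, the sum in question equals
$$
   \sum_{s\ge0}\Big(\sum_{i\in W_s,\,j\in V_s}m_{ij}y_i^Tu_j
   +\sum_{i\in W_{s+1},\,j\in V_s}m_{ij}y_i^Tu_j\Big).
$$
By Lemma \ref{lem:basic}(ii) applied to $W_s$, each inner sum has modulus at most $8\alpha|W_s|\,y\,2^s\theta\le32\cdot2^{-s}\alpha y\theta|W|$. Summing over $s$ proves the first claim, and the second follows from \eqref{eq:B}.
\end{proof}

\subsection{Arbitrary graphs}

By Lemma \ref{lem:rank}, a gap close to $n$ with moderate $k$ must come from rows of very large norm. There are few such rows, so Lemma \ref{lem:patterns} applies to them.

\begin{theorem}\label{thm:all}
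For all $n\ge2$ and $1\le k\le n$,
$$
   \Gamma(n,k)\lesssim\frac n{\min\{\sqrt k,\log n\}} .
$$
\end{theorem}

\begin{proof}
For $k\ge\sqrt n$ this follows from Theorem \ref{thm:cos}. Let $k<\sqrt n$ and let $n$ be large. By Lemma \ref{lem:degrees}(i) we may assume $\sigma_k\ge\frac19\min\{k,n^{1/3}\}$. Define
$$
   H=\{i\in\bar Z:\|M_{i,V}\|^2>n^{1/3}\alpha^2\},\qquad W=\bar Z\setminus H .
$$
Lemma \ref{lem:basic}(iii) gives $|H|\le128\,n^{2/3}$. Let $M'$ agree with $M$ on $W\times W$ and vanish elsewhere. Since $\sigma_1(M')\le\alpha^2$, Lemma \ref{lem:rank} yields
$$
   \Lambda_k(M')\le128\,\alpha^2n^{1/6}\sqrt{nk}\le128\,n^{11/12}\alpha^2 .
$$

Next we bound $M_{\bar Z,H}$, assuming $H\neq\emptyset$. Put $L=\lfloor\frac16\log_2n\rfloor$ and $f=81\alpha+(81\alpha)^2/L$, and let $T=\{i\in W:\|M_{i,H}\|^2\ge f\}$. As $\min\{f,\sqrt{Lf}\}>80\alpha$, Lemma \ref{lem:patterns} forces $|T|<2^L|H|\le128\,n^{5/6}$. Applying Lemma \ref{lem:basic}(iii) to $T\cup H$ we get
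$$
   \|M_{\bar Z,H}\|_\fro^2\le nf+128\,\alpha^2|T\cup H|\lesssim n\alpha+n\alpha^2/\log n .
$$
By Lemma \ref{lem:degrees}(ii), the same bound holds for $\|M-M'\|_\fro^2$. Hence
$$
   \Lambda_k\le2\Lambda_k(M')+2\|M-M'\|_\fro^2\lesssim n\alpha+n\alpha^2/\log n .
$$
The claim follows from $\alpha^2\le\sigma_k$ and $\alpha\le\sqrt{\sigma_k}\le3\sigma_k/\min\{\sqrt k,n^{1/6}\}$.
\end{proof}

\subsection{Regular graphs}

If all degrees equal $\Delta$ and $\tau=\Delta(1-\Delta/n)$, then
\begin{equation}\label{eq:reg}
   |m_{ij}|\le1,\qquad \sum_jm_{ij}^2=\tau,\qquad \sum_j|m_{ij}|=2\tau .
\end{equation}
Since $\|M\|_\fro^2=n\tau$, Theorem \ref{thm:cos} gives
\begin{equation}\label{eq:tau}
   \tau\lesssim\alpha^2,\qquad \tau\lesssim\sigma_k/\log(ek).
\end{equation}
Lemma \ref{lem:rank} then shows that, for all $1\le k\le n$,
\begin{equation}\label{eq:crude}
   \Lambda_k\lesssim\alpha^2\sqrt{nk},\qquad
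   \Gamma_{\rm reg}(n,k)\lesssim\sqrt{nk/\log(ek)} .
\end{equation}
To gain a further factor we need the following lemma. It says that row sums which are large only on rare events can be assembled into many disjoint modules.

\begin{lemma}\label{lem:rare}
Let $\emptyset\ne H\subseteq V$, and let $1\le L\le k$ be an integer. Let $P$ be a random subset of $\bar H$ with $|P|\le L|H|$, and put $v_i=\sum_{j\in P}m_{ij}$. Let $E_i$, $i\in H$, be events on the same probability space with $\Pr(E_i)\le\delta$, where $\delta\ge1/L$. Then
$$
   \sum_{i\in H}\E\big(|v_i|\,\uno_{E_i}\big)\lesssim L|H|\sqrt{\delta\,\sigma_k}.
$$
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. Let $r=\lfloor1/\delta\rfloor$, so that $r\le L$ and $\delta\le1/r\le2\delta$. Take $r$ independent copies of the whole experiment, with outcomes $P_a$, $v_{ia}$, $E_{ia}$. Let $S_a$ be the set of those $i\in H$ for which $E_{ia}$ occurs and no other $E_{ib}$ does. These sets are disjoint. Since $(1-\Pr(E_i))^{r-1}\ge1/e$,
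\begin{equation}\label{eq:copies}
   \frac re\sum_{i\in H}\E\big(|v_i|\,\uno_{E_i}\big)\le\E\sum_{a=1}^r\sum_{i\in S_a}|v_{ia}| .
\end{equation}

Now fix an outcome. Give the nodes of $\bar H$ independent uniform labels in $\{1,\dots,L\}$, and write $\E'$ for expectation over the labels. Let $P_a'$ consist of the nodes of $P_a$ with label $a$. The sets $W_a=S_a\cup P_a'$ are disjoint. Since $|P_a'|$ is binomial with mean at most $|H|$, we have $\E'|W_a|^2\le6|H|^2$. Let $x_a$ be the vector equal to $\mathrm{sgn}(v_{ia})$ on $S_a$ and to zero elsewhere. By Lemma \ref{lem:basic}(i) and the Cauchy--Schwarz inequality,
$$
   \frac1L\sum_a\sum_{i\in S_a}|v_{ia}|=\E'\sum_ax_a^TM\uno_{P_a'}
   \le4\,\E'\sum_a\alpha(W_a)|W_a|\le4|H|\sqrt{6r\sigma_k}.
$$
Substituting into \eqref{eq:copies} completes the proof.
\end{proof}

\begin{theorem}\label{thm:reg}
Let $0<\varepsilon<1$. For $n\ge2$ and $1\le k\le n^{1-\varepsilon}$,
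$$
   \Gamma_{\rm reg}(n,k)\lesssim_\varepsilon\sqrt{\frac{nk}{\min\{k,\log n\}\log(ek)}} .
$$
\end{theorem}

\begin{proof}
We may assume that $n$ is large in terms of $\varepsilon$. Put
$$
   \gamma=\varepsilon/8,\qquad\theta=\sqrt{k/n},\qquad
   L=\min\{k,\lfloor\tfrac\gamma4\log_2n\rfloor\}.
$$

\emph{Step 1: reduction to a thin block.} Let
$$
   H=\{i:\|u_i\|>n^\gamma\theta\ \text{ or }\ \|y_i\|>n^{-\gamma}\alpha\}.
$$
By \eqref{eq:B} and \eqref{eq:crude}, $|H|\le n^{1-2\gamma}+n^{2\gamma}\Lambda_k/\alpha^2\lesssim n^{1-2\gamma}$. Apply Lemma \ref{lem:rank} to $H$ with $y=\sqrt\tau\lesssim\alpha$, and to $\bar H$ with $y=n^{-\gamma}\alpha$. We obtain
\begin{equation}\label{eq:thin}
   \Lambda_k\le2\Sigma+O\big(n^{-\gamma}\alpha^2\sqrt{nk}\big),\qquad
   \Sigma=\sum_{i\in H,\,j\in\bar H}m_{ij}b_{ij}.
\end{equation}
We shall prove that
\begin{equation}\label{eq:goal}
   \Sigma\le\Lambda_k/4+O\big(\sqrt{\sigma_k\tau nk/L}\big).
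\end{equation}
The theorem follows from \eqref{eq:tau}, \eqref{eq:thin} and \eqref{eq:goal}, because $L\gtrsim_\varepsilon\min\{k,\log n\}$ and $n^{-\gamma}\lesssim_\varepsilon1/\log n$. In proving \eqref{eq:goal} we may assume $H\ne\emptyset$.

\emph{Step 2: an unbiased estimate of $B$ with few distinct columns.} Partition $\bar H$ into the set $V_0$ where $\|u_j\|\le\theta$ and the sets $V_s$, $s\ge1$, where $2^{s-1}\theta<\|u_j\|\le2^s\theta$. Only indices with $2^s<2n^\gamma$ are needed. Put $\omega_j=2^s\theta$ for $j\in V_s$, so that $\sum_j\omega_j^2\le5k$.

Apply Theorem \ref{thm:GK} to the vectors $y_i/\|y_i\|$ for $i\in H$ (taken to be zero if $y_i=0$) and $u_j/\omega_j$ for $j\in\bar H$. From $L$ independent copies $(\zeta^l,\xi^l)$ of the signs, form
$$
   \beta_{ij}=\frac{2\|y_i\|\omega_j}L\sum_{l=1}^L\zeta_i^l\xi_j^l .
$$
Then $\E\beta_{ij}=b_{ij}$ and $|\beta_{ij}|\le2\omega_j\sqrt\tau$. The variance of $\beta_{ij}$ is at most $4\|y_i\|^2\omega_j^2/L$, so \eqref{eq:B} and $L\le k$ give
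\begin{equation}\label{eq:second}
   \sum_{j\in\bar H}\E\beta_{ij}^2\le21\|y_i\|^2k/L .
\end{equation}

\emph{Step 3: removal of low and high levels.} Let $\psi_t(x)=\mathrm{sgn}(x)$ if $|x|>t$, and $\psi_t(x)=0$ otherwise. Since $x=\int_0^\infty\psi_t(x)\,dt$,
$$
   \Sigma=\sum_{i\in H}\int_0^\infty\sum_{j\in\bar H}m_{ij}\,\E\psi_t(\beta_{ij})\,dt .
$$
Put $t_i=\|y_i\|^2/(16\tau)\le1/16$ and $t^*=42k/L$. By \eqref{eq:reg}, the range $t\le t_i$ contributes at most $2\tau t_i=\|y_i\|^2/8$ to the $i$-th integral. By \eqref{eq:second} and the inequality $|x|-t^*\le x^2/(4t^*)$, the range $t>t^*$ also contributes at most $\|y_i\|^2/8$. Hence
\begin{equation}\label{eq:levels}
   \Sigma\le\frac{\Lambda_k}4+\sum_s\int_0^{t^*}\Sigma_s(t)\,dt,\qquad
   \Sigma_s(t)=\sum_{\substack{i\in H\\ t_i<t}}\ \sum_{j\in V_s}m_{ij}\,\E\psi_t(\beta_{ij}).
\end{equation}

\emph{Step 4: the remaining levels.} Fix $s$, and put $n_s=4\cdot2^{-3s/2}n$ and $g=L|H|$. Then $|V_s|\le4^{1-s}n\le n_s$. For large $n$ we also have
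$$
   2^LLg\le n^{1-3\gamma/2}\le n_s .
$$
For each outcome of the signs, group the $j\in V_s$ by $(\xi_j^1,\dots,\xi_j^L)$. Cut each group into pieces of size $g$ and at most one shorter piece. There are at most $2^L+n_s/g\le2n_s/g$ pieces. Add empty ones to bring their number to $p=\lfloor2n_s/g\rfloor$, and note that $n_s\le pg\le2n_s$.

Let $P$ be a uniformly chosen piece and let $v_i=\sum_{j\in P}m_{ij}$. For each $i$, the number $\beta_{ij}$ is the same for all $j\in P$. If $t_i<t$, let $E_i$ be the event that $P$ is nonempty and this number has modulus greater than $t$. Otherwise let $E_i$ be empty. Then
$$
   \Sigma_s(t)\le p\sum_{i\in H}\E\big(|v_i|\,\uno_{E_i}\big).
$$
Counting short and full pieces separately, we find
$$
   \Pr(E_i)\le\frac{2^L}p+\frac1{pg}\sum_{j\in V_s}\Pr(|\beta_{ij}|>t).
$$
By \eqref{eq:B}, at most $4\|y_i\|^2/t^2$ indices $j$ have $|b_{ij}|>t/2$. To the others we apply Theorem \ref{thm:H} with $u=t/2$. Since $t_i<t$ implies $\|y_i\|^2\le\tau\min\{1,16t\}$, every $E_i$ has probability at most
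$$
   \delta_s(t)=\frac1L+2\exp\Big(-\frac{Lt^2}{32\,\tau\,4^s\theta^2}\Big)
   +\frac{4\tau\min\{1,16t\}}{n_st^2}.
$$
Lemma \ref{lem:rare} now gives $\Sigma_s(t)\lesssim n_s\sqrt{\sigma_k\delta_s(t)}$. Moreover $\Sigma_s(t)=0$ for $t\ge2^{s+1}\theta\sqrt\tau$. Integrating the square roots of the three terms separately,
$$
   \int_0^{t^*}\Sigma_s(t)\,dt\lesssim\sqrt{\sigma_k\tau}\,
   \Big(\frac{2^sn_s\theta}{\sqrt L}+\sqrt{n_s}\,\log t^*\Big).
$$
Finally, $\sum_s2^sn_s\theta\lesssim\sqrt{nk}$, $\sum_s\sqrt{n_s}\lesssim\sqrt n$ and $\log t^*\lesssim\sqrt{k/L}$. Thus \eqref{eq:levels} implies \eqref{eq:goal}, and the proof is complete.
\end{proof}

\section{Extremal examples}

Both examples in this section contain a small set of nodes whose rows create large eigenvalues. A module can profit from those rows only by including other nodes, and the normalization by cardinality keeps the profit small.

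\subsection{A clique with a few half-attached nodes}

\begin{theorem}\label{thm:ex1}
For all sufficiently large $n$ and every integer $1\le h\le n/2$, there is a graph with $n$ nodes and minimum degree at least $n/8$ such that
$$
   \Lambda_h\gtrsim hn,\qquad
   \sigma_k\lesssim k+h\min\{h,\log n\}\quad\text{for all }k,
$$
and $|\lambda_i|\le1$ for $i>2h+2$.
\end{theorem}

\begin{proof}
Fix a set $H$ of size $h$. Let $w_i=1/2$ on $H$ and $w_i=1$ on $\bar H$, and join distinct nodes $i,j$ independently with probability $w_iw_j$. Then $A=ww^T-D+E$, where $D=\mathrm{Diag}(w_i^2)$ and $E$ has mean zero. The entries of $E$ vanish on the diagonal and on $\bar H\times\bar H$, and equal $\pm1/2$ on $\bar H\times H$.

Since $\E\|E\uno\|^2\le hn/2$, we have $\|E\uno\|^2\le hn$ with probability at least $1/2$. By Theorem \ref{thm:H}, all degrees are at least $n/8$ with probability $1-o(1)$. For a nonempty set $C$, the number $\frac12\uno_C^TE\uno_C$ is a sum of at most $|C\cap H||C|$ independent centered variables of modulus at most $1$. So
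$$
   \big(\uno_C^TE\uno_C/|C|\big)^2\le\min\{4|C\cap H|^2,\ 16|C\cap H|\log n\}
$$
except with probability at most $2n^{-2|C|}$. These probabilities sum to at most $2/(n-1)$. Fix a graph with all the properties above. Summing over disjoint sets gives $\sigma_k(E)\lesssim h\min\{h,\log n\}$.

Let $v=\vol(V)\ge n^2/8$, $z=d/\sqrt v$ and $g=(E-D)\uno$. Then $\|g\|\le2\sqrt{hn}$, $d=(w^T\uno)w+g$ and $v=(w^T\uno)^2+\uno^Tg$. Using $|x-1|\le|x^2-1|$ for $x=w^T\uno/\sqrt v$, we get
$$
   \|z-w\|\le\frac{|\uno^Tg|}v\,\|w\|+\frac{\|g\|}{\sqrt v}\lesssim\sqrt{h/n}.
$$
As $\|w\|,\|z\|\le\sqrt n$, the matrix $R=ww^T-zz^T$ satisfies $\|R\|_\fro\lesssim\sqrt h$.

Now $M=E-D+R$. Since $\sigma_k(D)\le k$ and $\sigma_k(R)\lesssim h$, the bound on $\sigma_k$ follows from the triangle inequality. By Ky Fan's principle,
$$
   \sqrt{\Lambda_h}\ge\|M_{\bar H,H}\|_\fro\ge\sqrt{hn/8}-\|R\|_\fro\gtrsim\sqrt{hn}.
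$$
Finally, $E+R$ has rank at most $2h+2$ and $D$ has spectral norm at most $1$. Weyl's inequality for singular values gives the last claim.
\end{proof}

\begin{corollary}\label{cor:all}
For all $n\ge2$ and $1\le k\le n$,
$$
   \Gamma(n,k)\asymp\frac n{\min\{\sqrt k,\log n\}} .
$$
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:all}. Since $\Gamma(n,k)\ge1$, we may take $n$ large. Theorem \ref{thm:ex1} with $h=\lceil\sqrt k\rceil$ gives $\Lambda_k/\sigma_k\gtrsim n/\sqrt k$, and with $h=\lceil k/3\rceil$ it gives $\Lambda_k/\sigma_k\gtrsim n/\log n$.
\end{proof}

\begin{remark}
For $k=2h+2\le n$, the graphs of Theorem \ref{thm:ex1} satisfy
$$
   \Lambda_k/\|M\|_\fro^2\ge1-O(1/k),\qquad
   \sigma_k/\|M\|_\fro^2\lesssim\min\{k,\log n\}/n .
$$
Thus the relaxed cosine can be arbitrarily close to $1$ while the cosine of every family of $k$ sets is arbitrarily close to $0$. The implication from small angles to dominant eigenvalues in \cite{FT} therefore has no converse with constants independent of $n$.
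\end{remark}

\begin{remark}
The lower bound in Corollary \ref{cor:all} persists for the other node weights discussed in \cite{FT}, namely $\mu(i)=c+d_i$ with $c\ge0$. There $|C|$ is replaced by $\sum_{i\in C}\mu(i)$, and the eigenvalues are those of $(m_{ij}/\sqrt{\mu(i)\mu(j)})$. In our graphs the weights are within a factor $8$ of each other, so the ratio decreases by a factor of at most $64$.
\end{remark}

\subsection{Regular graphs with repeated patterns}

We obtain regularity from the classical double cover of a signed complete graph. A similar doubling is used for the same purpose in \cite{BN}.

\begin{theorem}\label{thm:ex2}
Let $n$ be even and sufficiently large, let $1\le k\le n$, and put $\kappa=\min\{k,\log n\}$. There is a regular graph with $n$ nodes and degree $n/2-1$ such that
$$
   \sigma_k\lesssim n\log(ek),\qquad \Lambda_k\gtrsim n\sqrt{nk\log(ek)/\kappa}.
$$
\end{theorem}

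\begin{proof}
Let $N=n/2$ and let $J$ be the all-one matrix of order $N$. Let $S$ be a symmetric matrix of order $N$ with zero diagonal and all other entries $\pm1$. Then
$$
   A=\frac12(J-I)\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}
    +\frac12S\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
$$
is the adjacency matrix of a graph on $\{1,\dots,N\}\times\{+,-\}$ which is regular of degree $N-1$. In particular $\|M\|_\fro^2\asymp n^2$. The matrix $M$ is given by the same formula with $J-I$ replaced by $J/N-I$. Its two summands have orthogonal ranges. The first has spectral norm $1$, and the second has the same nonzero eigenvalues as $S$.

Suppose first that $k\le n/32$, and let $h=\lfloor\sqrt{n\log(ek)/(k\kappa)}\rfloor$. Since $k/\log(ek)\le n/\log(en)$ we have $h\ge1$. Since $\log(ek)\le2\kappa$ we have $kh\le\sqrt{2nk}\le N/2$. Take disjoint sets $H_1,\dots,H_k\subseteq\{1,\dots,N\}$ of size $h$, with union $H$. For $i\in H_a$ and $j\notin H$ put $s_{ij}=s_{ji}=\eta_{aj}$. Choose the $\eta_{aj}$ and all remaining entries above the diagonal as independent uniform signs. For every outcome, Ky Fan's principle gives
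$$
   \Lambda_k\ge\Lambda_k(S)\ge\sum_{a=1}^k\|S\uno_{H_a}\|^2/h\ge khN/2,
$$
which is the required bound. If $k>n/32$, take $h=0$ and $H=\emptyset$ in the same construction. Then $\Lambda_k\ge(k/n)\|M\|_\fro^2\gtrsim n^2$, which again suffices.

It remains to bound $\sigma_k$. Write $S=S_0+S_1$, where $S_1$ holds the entries with exactly one index in $H$. Let $x\in\{0,\pm1\}^N$ have $t\ge1$ nonzero entries, of which $t_H$ lie in $H$. Both $\frac12x^TS_0x$ and $\frac12x^TS_1x$ are linear combinations of independent signs. Their squared coefficients sum to at most $t^2$ and $h\,t\,t_H$, respectively. By Theorem \ref{thm:H}, each of the inequalities
$$
   \tfrac12|x^TS_0x|\le2t\sqrt{t\log(en/t)},\qquad
   \tfrac12|x^TS_1x|\le2t\sqrt{h\,t_H\log(en/t)}
$$
fails with probability at most $2(en/t)^{-2t}$. There are at most $(en/t)^t$ such vectors, and $en/t\ge2e$. The total failure probability is at most $4\sum_{t\ge1}(2e)^{-t}<1$, so we can fix $S$ satisfying all these inequalities. Trivially, also $\frac12|x^TS_1x|\le t\,t_H$.

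Given a node set $C$, put $x_i=(\uno_C)_{(i,+)}-(\uno_C)_{(i,-)}$. Then $t\le|C|$, and the second summand of $M$ contributes $\frac12x^TSx$ to $\uno_C^TM\uno_C$. Hence
$$
   q(C)^2\lesssim1+t\log(en/t)+\min\{t_H^2,\ h\,t_H\log n\},
$$
where the middle term is zero if $t=0$. Over $k$ disjoint sets, the numbers $t$ sum to at most $n$ and the numbers $t_H$ to at most $2kh$. The function $t\log(en/t)$ is concave and increasing on $[0,n]$. Therefore
$$
   \sigma_k\lesssim k+n\log(ek)+kh^2\kappa\lesssim n\log(ek). \qedhere
$$
\end{proof}

\begin{corollary}\label{cor:reg}
Let $n\ge2$ and $1\le k\le n$.
\begin{itemize}
\item[(i)] If $n$ is even then
$$
   \Gamma_{\rm reg}(n,k)\gtrsim\sqrt{\frac{nk}{\min\{k,\log n\}\log(ek)}} .
$$
This is the exact order, up to a constant depending on $\varepsilon$, when $k\le n^{1-\varepsilon}$.
\item[(ii)] The minimum of the best squared cosine $\sigma_k/\|M\|_\fro^2$ over all graphs with $n$ nodes has order $\log(ek)/n$.
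\item[(iii)] The second singular value of the adjacency matrix of a regular graph is $O(n^{1/4}(1+\disc_1))$. This order is attained for every even $n$.
\end{itemize}
\end{corollary}

\begin{proof}
Bounded values of $n$ only affect the constants. Part (i) follows from Theorems \ref{thm:reg} and \ref{thm:ex2}. Part (ii) follows from Theorems \ref{thm:cos} and \ref{thm:ex2}. For odd $n$ we add an isolated node, which changes neither $\|M\|_\fro$ nor the optimum.

For (iii), the second singular value of a regular graph is $|\lambda_1|$. Moreover $1+\disc_1\asymp\alpha$, because $|\alpha-2\,\disc_1|\le1$ and $\alpha\ge1/3$. It remains to take $k=1$ in \eqref{eq:crude} and in (i).
\end{proof}

Part (iii) answers, for regular graphs, the question of \cite{BN} about $\disc_1$. The loss is polynomial, in contrast with the logarithmic loss for $\disc_2$.

\section{Conclusions}

A family of modules forming a small angle with the modularity matrix forces dominant eigenvalues. We have measured how much survives in the other direction, for the Newman--Girvan modularity normalized by cardinality. On simple graphs the spectral relaxation can overestimate the optimum by a factor of order $n/\min\{\sqrt k,\log n\}$, and by no more. The lower bound concerns all families of at most $k$ sets, so no method of clustering the eigenvectors can guarantee a larger fraction of the relaxed value. Regularity reduces the gap for moderate $k$, but leaves it polynomial.

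Two questions remain open. For regular graphs with $k=n^{1-o(1)}$, the bounds in \eqref{eq:crude} and Corollary \ref{cor:reg}(i) differ by a factor of order $\sqrt{\log n}$. For irregular graphs with the normalization by volume, our lower bound holds but we have no matching upper bound.

\end{document}
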